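# Removing Low-Rank Inter-Image Variability from Arbitrary Scenes in Hyperspectral and Multitemporal Multispectral Image Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing tensor-based guarantees for hyperspectral and multispectral image fusion under inter-image variability require a low-rank scene. We show that multispectral images from several dates can replace this requirement. The variability is modeled as a sum of Tucker terms with temporal profiles. The unknown is the multispectral image at the hyperspectral date, which yields the high-resolution image under a standard spectral rank condition. We first give a linear algorithm that does not use the number of terms, their ranks or their profiles. Without noise it is exact for every scene, provided that the cores are generic with enough spectral components, that the profiles and spatial factors satisfy a column rank condition, and that the blurred terms are linearly independent. Localized changes are allowed, and an error bound covers noise. We then determine all noiseless solutions for $T\ge3$ dates with one term each, given the ranks, generic cores and enough bands. In particular, consider $M\times M$ images separably degraded to $N\times N$ pixels, $N\le M/2$, and generic changes of spatial rank $K$ in all of at least seven bands. Recovery is possible if and only if $K\le M-(M-N)/T$.

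## I. Introduction

A hyperspectral image (HSI) has many bands and coarse pixels, whereas a multispectral image (MSI) has fine pixels and few bands. Image fusion seeks a high-resolution image (HRI) with the advantages of both. For simultaneous acquisitions, exact recovery is known under canonical polyadic [2] and Tucker [3] models of the HRI.

Images from different satellites are rarely simultaneous. Borsoi et al. [1] represented the resulting inter-image variability by an additive Tucker tensor and proved two recovery theorems. The first concerns an algebraic algorithm, and needs the spatial ranks of the scene and of the change to add up to at most the side of the HSI. The second concerns the global minimizer of a nonconvex cost. It relies on the uniqueness of block term decompositions [4], and allows both ranks to reach half the side of the MSI. Later guarantees cover LL1 models with variability [5], polyadic models with a distinct component in each dataset [6], endmember variability [7] and unregistered images [8].

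These results place a low-rank or other generative model on the scene. Real scenes can have high rank, as observed in [1]. With one MSI some model is unavoidable, since spatial detail can be attributed either to the scene or to the change. However, multispectral satellites revisit a site often, so several MSIs are usually available for one HSI.

Shared and individual components have also been studied outside remote sensing. The models of [9], [10] take a low-rank shared part that is orthogonal to the individual parts. Horwitz et al. [11] estimate an arbitrary matrix from several low-rank perturbations of it by an alternating method, which they evaluate experimentally.

In this paper, we remove the variability with no assumption on the scene, using several MSIs. Section IV gives a linear algorithm for an unknown number of changes with unknown ranks and temporal profiles. It requires generic cores, enough spectral components, and two linear independence conditions. The spatial factors need not be generic, and with $T$ dates their ranks may add up to $T-1$ times the image side. Section V treats one change per date, with $T\ge3$, known ranks, generic cores and no noise. Under a condition on the number of bands, we prove that the solutions are exactly those that would remain if all the subspaces of the changes were disclosed. This gives a necessary and sufficient condition for every spatial degradation. For generic changes, the admissible rank approaches the full image side as $T$ grows.

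## II. Tensors – background

### A. Notation and definitions

For an order-3 tensor $\mathcal U$, we write $\mathcal U_{(i)}$ for the matrix whose columns are its mode-$i$ fibers, $\mathcal U^k$ for its $k$-th frontal slice (band), and $\times_i$ for the mode-$i$ product. We set
$$[\![\mathcal G;B_1,B_2,B_3]\!]=\mathcal G\times_1B_1\times_2B_2\times_3B_3 .$$
For subspaces $V_1,V_2$, the space $V_1\otimes V_2$ consists of the matrices with columns in $V_1$ and rows in $V_2$, and similarly for three factors. We write $V^\perp=\{x:x^\top v=0\text{ for all }v\in V\}$, and $B^\dagger$ for the pseudoinverse. A statement holds for *generic* parameters if it fails only on a Lebesgue null set.

### B. Auxiliary results

We use the following known facts.

**F1.** If a matrix depends polynomially on parameters, its generic nullity is at most its nullity at any one parameter value.

**F2** [17]. Let $f$ be a morphism from a smooth irreducible complex variety. If $\ker df$ has dimension $m$ at some point, then $\dim f^{-1}(f(z))\le m$ for all $z$ in a dense Zariski open set.

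**F3** (Edmonds [14]). If every subfamily $S$ of a finite family of vectors satisfies $|S|\le n\operatorname{rank}S$, the family splits into $n$ linearly independent subfamilies.

**F4** (Aharoni and Berger [15]). Suppose that a finite set splits into $n$ independent sets in each of two matroids. Then it splits into $2n$ sets that are independent in both.

## III. Proposed model and its indeterminacies

### A. The imaging model

Let $\mathcal Z\in\mathbb R^{M_1\times M_2\times L_h}$ be the HRI at the date of the HSI. It is arbitrary. The spectral response $P_3\in\mathbb R^{L_m\times L_h}$ is known and has full row rank. The spatial degradation $\mathscr P$ is any known linear map applied to each band. We call it *separable* if $\mathscr P(\mathcal U)=\mathcal U\times_1P_1\times_2P_2$, where $P_i\in\mathbb R^{N_i\times M_i}$ has full row rank.

Put $\mathcal X=\mathcal Z\times_3P_3$. We observe one HSI and $T$ registered MSIs:
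$$\mathcal Y_h=\mathscr P(\mathcal Z)+\mathcal E_h,\qquad 
\mathcal Y_t=\mathcal X+\sum_{j=1}^Jc_{t,j}\Psi_j+\mathcal E_t,\quad t=1,\dots,T. \tag{1}$$
Here $\mathcal E_h$ and $\mathcal E_t$ are noise. Each *event* $\Psi_j$ is a change as seen in the multispectral bands, and $c_j=(c_{t,j})_t$ is its temporal profile. Following [1], we assume that
$$\Psi_j=[\![\mathcal G_j;B_{j,1},B_{j,2},B_{j,3}]\!],\qquad \mathcal G_j\in\mathbb R^{K_{j,1}\times K_{j,2}\times K_{j,3}},$$
with factors of full column rank. Let $V_{j,i}$ be the column space of $B_{j,i}$. The profiles can describe transient, persistent or seasonal events, and no MSI needs to be free of change.

### B. The image fusion problem and its indeterminacies

Our goal is to recover $\mathcal X$, the MSI that would have been acquired together with the HSI. The HSI enters through $\mathcal H=\mathcal Y_h\times_3P_3$, which equals $\mathscr P(\mathcal X)$ without noise.

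Once $\mathcal X$ is known, the variability is gone, and any guarantee for simultaneous images applies. For example, if there is no noise and $\operatorname{rank}\mathcal H_{(3)}=\operatorname{rank}\mathcal Z_{(3)}$, the skeleton decomposition of $\mathcal Z_{(3)}$ gives
$$\mathcal Z_{(3)}=(\mathcal Y_h)_{(3)}\,\mathcal H_{(3)}^\dagger\,\mathcal X_{(3)}. \tag{2}$$
This needs a spectral rank of at most $L_m$, but no bound on the spatial ranks.

The limits of recovery will be studied in the noiseless model with one event per date,
$$\mathcal Y_t=\mathcal X+\Psi_t,\qquad t=1,\dots,T. \tag{3}$$
For this model, define $D_i=\bigcap_tV_{t,i}$, $d_i=\dim D_i$, and
$$\mathfrak F=\big\{\tilde{\mathcal X}:\ \operatorname{rank}(\mathcal Y_t-\tilde{\mathcal X})_{(i)}\le K_{t,i}\text{ for all }t\text{ and }i=1,2,3\big\}.$$
We call $\mathcal X$ *identifiable* if it is the only $\tilde{\mathcal X}\in\mathfrak F$ with $\mathscr P(\tilde{\mathcal X})=\mathcal H$. Any other such element is a real ambiguity, because the scene $\mathcal Z+(\tilde{\mathcal X}-\mathcal X)\times_3P_3^\dagger$ produces the same HSI.

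**Proposition 1.** *In model (3):*

*a) If $T=1$, $\Psi_1\ne0$, and $\mathscr P$ is separable with $N_1<M_1$, then $\mathcal X$ is not identifiable.*

*b) For every $T$, we have $\mathfrak F\supseteq\mathcal X+D_1\otimes D_2\otimes D_3$. Hence identifiability requires $\mathscr P$ to be injective on $D_1\otimes D_2\otimes D_3$.*

*Proof.* a) Choose $0\ne v\in\ker P_1$ and $w$ with $w^\top(\Psi_1)_{(1)}\neq0$. Then $\mathcal U=\Psi_1\times_1vw^\top$ is nonzero and $\mathscr P(\mathcal U)=0$. Since $\Psi_1+\mathcal U=\Psi_1\times_1(I+vw^\top)$, we have $\mathcal X-\mathcal U\in\mathfrak F$.

b) If $\mathcal U\in D_1\otimes D_2\otimes D_3$, then $\Psi_t-\mathcal U\in V_{t,1}\otimes V_{t,2}\otimes V_{t,3}$ for all $t$. ∎

## IV. An algebraic algorithm

We return to model (1), with $T\ge2$. Let $\bar{\mathcal Y}$ be the mean of the MSIs. The differences $\mathcal Y_t-\bar{\mathcal Y}$ do not contain the scene. The correction $\mathcal X-\bar{\mathcal Y}$ is usually not a linear combination of these differences. However, under condition (4) below, each of its horizontal slices is a combination of their horizontal slices, and the same holds for lateral slices. Algorithm 1 imposes both properties, together with agreement with the HSI.

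> **Algorithm 1: Linear multitemporal fusion**
>
> **Input:** $\mathcal H$, $\mathcal Y_1,\dots,\mathcal Y_T$, $\mathscr P$, and a threshold $\tau\ge0$.
>
> 1. For $i=1,2$, stack the matrices $(\mathcal Y_t-\bar{\mathcal Y})_{(i)}$ vertically into $\Delta_i$.
> 2. Let $\Pi_i$ be the projector onto the orthogonal complement of the right singular vectors of $\Delta_i$ whose singular values exceed $\tau$.
> 3. With $\mathscr L(\mathcal U)=(\mathcal U_{(1)}\Pi_1,\ \mathcal U_{(2)}\Pi_2,\ \mathscr P(\mathcal U))$, find a least squares solution $\hat{\mathcal U}$ of $\mathscr L(\mathcal U)=(0,\ 0,\ \mathcal H-\mathscr P(\bar{\mathcal Y}))$.
>
> **Output:** $\hat{\mathcal X}=\bar{\mathcal Y}+\hat{\mathcal U}$.

For $T=2$ there is only one difference, and the underlying idea is known. Domanov and De Lathauwer [12] compare spaces of unfoldings to test whether two tensors have the same terms up to scaling, and a related linear system is used in [13] to compute block terms. For $T\ge3$, the concatenated factors can have more columns than rows in every mode, and a different proof is needed.

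### A. Exact recovery

Let $\bar c_j$ be the mean of $c_j$, and let $h_j=c_j-\bar c_j\mathbf 1$. Our main condition is that
$$F_i=[\,h_1\otimes B_{1,i},\ \dots,\ h_J\otimes B_{J,i}\,]\ \text{ has full column rank for }i=1,2. \tag{4}$$
It allows $\sum_jK_{j,i}$ to reach $(T-1)M_i$. It holds, for instance, if for each image row and each image column, the events whose factors are nonzero there have linearly independent $h_j$. In model (3), it is equivalent to $D_1=D_2=0$, since $\sum_th_t\otimes v_t=0$ exactly when all the $v_t$ are equal.

The number of bands that we need depends on how much the events overlap.

**Definition 1.** A *cell* is a triple $(j,a,b)$ with $1\le a\le K_{j,1}$ and $1\le b\le K_{j,2}$. It uses column $u_{j,a}$ of $B_{j,1}$ and column $v_{j,b}$ of $B_{j,2}$. A *layer* is a set of cells whose $u$-vectors are linearly independent and whose $v$-vectors are linearly independent, counted with repetition. A *cover* is a family of layers that together use every column of every spatial factor. We denote by $\chi$ its number of layers, and by $\chi_j$ the number of them that contain a cell of event $j$.

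**Lemma 1.** *Let $\kappa=\max_j\lceil\max(K_{j,1},K_{j,2})/\min(K_{j,1},K_{j,2})\rceil$. There is a cover with $\chi\le\kappa J$ and all $\chi_j\le\kappa$. Under (4), there is also a cover with $\chi\le2\kappa(T-1)$. The latter bound improves to $\kappa(T-1)$ if $T=2$ or if the spatial factors are generic.*

*Proof.* For each event, split the columns of its wider spatial factor into at most $\kappa$ blocks, each no wider than the other factor and the first exactly as wide. Match each block injectively with columns of the other factor. Every matching is a layer, which gives the first cover.

Now collect the $m$-th matchings of all events into a set $\Omega_m$, for $m\le\kappa$. No column is used twice in $\Omega_m$. For a subset $S\subseteq\Omega_m$, the vectors $h_j\otimes u_{j,a}$ are independent by (4). They lie in $\mathbf 1^\perp\otimes\operatorname{span}\{u_{j,a}:(j,a,b)\in S\}$, so $|S|$ is at most $T-1$ times the rank of its $u$-vectors. The same holds for the $v$-vectors. By F3 and F4, $\Omega_m$ splits into $2(T-1)$ layers.

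If $T=2$, then $\Omega_m$ is itself a layer. For generic factors, any set of at most $\min(M_1,M_2)$ of its cells is a layer, and $|\Omega_m|\le(T-1)\min(M_1,M_2)$. ∎

**Theorem 1.** *Suppose that there is no noise. Fix profiles and spatial factors satisfying (4), and a cover. Put $K_*=\min_j\max(K_{j,1},K_{j,2})$ and $p=\lceil(T-1)/K_*\rceil$. Assume that the cores are generic and that one of the following holds:*

*a) the spectral factors are arbitrary, and $K_{j,3}\ge2\chi+p$ for all $j$;*

*b) the spectral factors are generic, $L_m\ge2\chi+p$, and $K_{j,3}\ge2\chi_j+p$ for all $j$.*

*If moreover*
$$\mathscr P(\Psi_1),\dots,\mathscr P(\Psi_J)\ \text{ are linearly independent}, \tag{5}$$
*then, with $\tau=0$, the operator $\mathscr L$ is injective and Algorithm 1 returns $\mathcal X$. The exceptional set of parameters does not depend on $\mathcal Z$.*

*Proof.* Let $\mathfrak S=\{\mathcal U:\mathcal U_{(1)}\Pi_1=0,\ \mathcal U_{(2)}\Pi_2=0\}$. We will prove that
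$$\mathfrak S=\operatorname{span}\{\Psi_1,\dots,\Psi_J\}. \tag{6}$$
This suffices. Indeed, $\mathcal X-\bar{\mathcal Y}=-\sum_j\bar c_j\Psi_j$ then solves the system in step 3, and $\ker\mathscr L=\mathfrak S\cap\ker\mathscr P=0$ by (5).

*Step 1: a linear system in the factors.* We have $\Delta_i=F_iR_i$, where $R_i$ stacks the matrices $B_{j,i}^\dagger(\Psi_j)_{(i)}$. By (4), $\Delta_i$ and $R_i$ have the same row space. Therefore $\mathcal U\in\mathfrak S$ if and only if there are matrices $A_{j,i}\in\mathbb R^{M_i\times K_{j,i}}$ such that $\mathcal U$ equals both sides of
$$\sum_j[\![\mathcal G_j;A_{j,1},B_{j,2},B_{j,3}]\!]=\sum_j[\![\mathcal G_j;B_{j,1},A_{j,2},B_{j,3}]\!]. \tag{7}$$
This system always has the $J$-dimensional space of *trivial* solutions $A_{j,i}=\gamma_jB_{j,i}$, which give $\mathcal U=\sum_j\gamma_j\Psi_j$. By F1, it is enough to find one parameter value at which there are no others.

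Put $L=2\chi+p$. We will construct matrices $G_j^1,\dots,G_j^L$, at most $2\chi_j+p$ of them nonzero for each $j$, such that
$$\sum_jA_{j,1}G_j^kB_{j,2}^\top=\sum_jB_{j,1}G_j^kA_{j,2}^\top,\qquad k=1,\dots,L, \tag{8}$$
has only trivial solutions.

These matrices give the required parameter value. In case a), choose $Q\in\mathbb R^{L\times L_m}$ such that every $QB_{j,3}$ has rank $L$. Then choose $\mathcal G_j$ so that $\mathcal G_j\times_3QB_{j,3}$ has slices $G_j^k$. In case b), let $B_{j,3}$ consist of columns of the identity that include every $k$ with $G_j^k\neq0$. Place those matrices in the corresponding core slices, and set the other slices to zero. In both cases, (7) implies (8).

*Step 2: two slices per layer.* Assign two indices $k$ to each layer. In the first, put $[G_j^k]_{a,b}=1$ for each cell $(j,a,b)$ of the layer. In the second, give these cells pairwise distinct values. All other entries are zero.

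Let $U$ and $V$ collect the $u$- and $v$-vectors of the layer. Let $A'$ and $A''$ collect the corresponding columns of the $A_{j,1}$ and $A_{j,2}$, and let $\Lambda$ be the diagonal matrix of the chosen values. The two equations are
$$A'V^\top=UA''^\top,\qquad A'\Lambda V^\top=U\Lambda A''^\top.$$
Since $U$ and $V$ have full column rank, the first gives $A'=UC$ and $A''^\top=CV^\top$ for a square matrix $C$. The second gives $C\Lambda=\Lambda C$, so $C$ is diagonal.

The cover uses all columns. Hence every solution of the first $2\chi$ equations has the form
$$A_{j,1}=B_{j,1}\operatorname{diag}(\mu_j),\qquad A_{j,2}=B_{j,2}\operatorname{diag}(\nu_j),$$
with $\mu_{j,a}=\nu_{j,b}$ for every cell of the cover. In particular, the vectors $\mu_j$ and $\nu_j$ take the same set of values. Let $n_j$ be the size of this set, and let $n=\sum_j(n_j-1)$. The solution is trivial exactly when $n=0$.

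*Step 3: the last $p$ slices.* Each remaining equation reads
$$\sum_{j,a,b}(\mu_{j,a}-\nu_{j,b})\,[G_j^k]_{a,b}\,u_{j,a}v_{j,b}^\top=0. \tag{9}$$
Fix one of the finitely many patterns of equalities among the entries of each pair $(\mu_j,\nu_j)$, with $n>0$. Define
$$O_j=\operatorname{span}\{u_{j,a}v_{j,b}^\top:\mu_{j,a}\ne\nu_{j,b}\},\qquad O=\sum_jO_j.$$
Each $a$ has at least $n_j-1$ partners $b$ with a different value, and conversely. Thus $\dim O_j\ge(n_j-1)K_*$. By (4), the spaces $h_j\otimes O_j$ form a direct sum inside $\mathbf 1^\perp\otimes O$. It follows that
$$(T-1)\dim O\ge nK_*,\qquad\text{and so}\qquad p\dim O\ge n.$$

For fixed $(\mu,\nu)$ with this pattern, equations (9) confine the last $p$ slices to a subspace of codimension $p\dim O\ge n$. This subspace does not change when a constant is added to all entries of one pair $(\mu_j,\nu_j)$, or when all pairs are scaled together. Up to these operations, $(\mu,\nu)$ has $n-1$ parameters. The union of the subspaces is therefore a semialgebraic set of positive codimension. Choose the last $p$ slices outside the union of these sets over all patterns. Then (8) has only trivial solutions, which proves (6). ∎

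Condition (5) is mild. It holds for generic cores whenever $K_{j,3}\dim\mathscr P(V_{j,1}\otimes V_{j,2})\ge J$ for all $j$, because each $\mathscr P(\Psi_j)$ is then generic in a space of dimension at least $J$.

For equal spatial ranks $K_{j,1}=K_{j,2}\ge T-1$, Lemma 1 makes the band requirement explicit. Each of the following suffices:

- $K_{j,3}\ge4T-3$, for any number of events and any factors satisfying (4);
- $K_{j,3}\ge2T-1$, if $T=2$ or the spatial factors are generic;
- $K_{j,3}\ge3$ and $L_m\ge2J+1$, if the spectral factors are generic.

A low-rank prior on the scene amounts to one more date. If $\mathcal X$ is itself a Tucker tensor, the zero image is an MSI affected by the event $-\mathcal X$. The two-image problem of [1] is thus a special case with $T=2$. Theorem 1 shows that real acquisitions can take the place of this fictitious one.

### B. Effect of noise

In the next result the $\mathcal E_t$ are arbitrary, so they can also contain the part of the change that is not of low rank. Put
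$$\varepsilon^2=\sum_t\|\mathcal E_t\|_F^2,\qquad W_i=-[\bar c_1B_{1,i},\dots,\bar c_JB_{J,i}]\,F_i^\dagger .$$

**Theorem 2.** *Assume (4), and let $\sigma$ be the smallest singular value of the operator $\mathscr L$ built from the noisy data. For all cores and all scenes,*
$$\sigma\|\hat{\mathcal X}-\mathcal X\|_F\le\|\mathcal E_h\times_3P_3\|_F+\sum_{i=1}^2\Big(\tau\|W_i\|_F+(1+\|W_i\|_2)\,\varepsilon\Big). \tag{10}$$
*For fixed events as in Theorem 1, $\sigma$ tends to a positive limit as $\tau\to0$ with $\varepsilon\le\tau$.*

*Proof.* Let $\bar{\mathcal E}$ be the mean of the $\mathcal E_t$, and let $\Xi_i$ stack the matrices $(\mathcal E_t-\bar{\mathcal E})_{(i)}$. Both have Frobenius norm at most $\varepsilon$, and $\Delta_i=F_iR_i+\Xi_i$. The tensor $\mathcal U=\mathcal X-\bar{\mathcal Y}$ satisfies
$$\mathcal U_{(i)}=W_i\Delta_i-W_i\Xi_i-\bar{\mathcal E}_{(i)}.$$
Since $\|\Delta_i\Pi_i\|_2\le\tau$, the residual of $\mathcal U$ in step 3 has norm at most the right side of (10). Up to sign, $\mathscr L(\hat{\mathcal U}-\mathcal U)$ is the orthogonal projection of this residual onto the range of $\mathscr L$. This proves (10).

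If $\varepsilon\le\tau$ and $\tau$ is small, Weyl's inequality shows that exactly $\operatorname{rank}(F_iR_i)$ singular values of $\Delta_i$ exceed $\tau$. Hence $\Pi_i$ converges to its noiseless value, and $\mathscr L$ converges to an injective operator. ∎

The number $\sigma$ can be computed from the data. Neither $\sigma$ nor the right side of (10) depends on the scene.

## V. Necessary and sufficient conditions for recovery

Theorem 1 uses the HSI to fix only $J$ numbers. We now determine what the complete data allow in model (3). The ambiguity in Proposition 1b) turns out to be the only one.

**Theorem 3.** *Consider model (3) with $T\ge3$, generic cores, arbitrary spectral factors, and $K_{t,i}<M_i$ for $i=1,2$. Suppose that either*

*a) the spatial factors are generic, and $o_{t,i}=d_i$; or*

*b) the spatial factors are arbitrary, and $o_{t,i}=\max_{u\ne t}\dim(V_{t,i}\cap V_{u,i})$.*

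*Assume that some integer $q$ satisfies, for all $t$,*
$$q(K_{t,1}-o_{t,1})\ge K_{t,2},\qquad q(K_{t,2}-o_{t,2})\ge K_{t,1}, \tag{11}$$
*and $K_{t,3}\ge2q+1$. Assume also that each $K_{t,3}$ equals $L_m$ or is at most $K_{t,1}K_{t,2}-d_1d_2$. Then, for every scene,*
$$\mathfrak F=\mathcal X+D_1\otimes D_2\otimes D_3 .$$
*Consequently, for every $\mathscr P$, the image $\mathcal X$ is identifiable if and only if $\mathscr P$ is injective on $D_1\otimes D_2\otimes D_3$.*

In case a), $d_i=\max\{0,\ M_i-\sum_t(M_i-K_{t,i})\}$ for $i=1,2$. This is the smallest dimension that such an intersection can have. The proof rests on the following lemma.

**Lemma 2.** *Let $T\ge2$, and let $V_{t,i}\subsetneq\mathbb R^{M_i}$ be generic subspaces of dimensions $K_{t,i}$, $i=1,2$, satisfying (11) with $o_{t,i}=d_i$. Let each $\Psi_t$ have $2q+1$ generic slices in $E_t=V_{t,1}\otimes V_{t,2}$. Suppose that tensors $\tilde\Psi_t$ have slices in $\tilde E_t=\tilde V_{t,1}\otimes\tilde V_{t,2}$, where $\dim\tilde V_{t,i}=K_{t,i}$, and that $\tilde\Psi_t-\tilde\Psi_u=\Psi_t-\Psi_u$ for all $t,u$. Then*
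$$\tilde V_{t,i}\in\{V_{t,i},V_{u,i}\}\qquad\text{for all }t\ne u\text{ and }i=1,2. \tag{12}$$
*For $T=2$, the genericity of the subspaces can be replaced by $V_{1,i}+V_{2,i}=\mathbb R^{M_i}$, $i=1,2$.*

*Proof.* We work over $\mathbb C$. This is enough, because the real points of a proper complex subvariety of the parameter space form a null set.

*Step 1: a tangent space computation with $2q$ slices.* Let $\mathfrak P$ be the variety of all choices of subspaces of the given dimensions, together with $2q$ slices in each $E_t$. It is a vector bundle over a product of Grassmannians, hence smooth and irreducible. Let $f$ send a point of $\mathfrak P$ to the differences $\Psi_t-\Psi_u$.

Take subspaces with $\dim D_i=d_i$, and write the slices as $B_{t,1}G_t^kB_{t,2}^\top$. Choose $G_t^1,\dots,G_t^q$ generic, and set $G_t^{k+q}=\lambda_tG_t^k$ with distinct $\lambda_1,\dots,\lambda_T$. A tangent vector in $\ker df$ moves all the $\Psi_t$ by the same tensor $\mathcal U$. With dots denoting derivatives,
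$$\mathcal U^k=\dot B_{t,1}G_t^kB_{t,2}^\top+B_{t,1}\dot G_t^kB_{t,2}^\top+B_{t,1}G_t^k\dot B_{t,2}^\top\qquad\text{for all }t,k.$$
For $x\in V_{t,1}^\perp$ and $y\in V_{u,2}^\perp$, this gives
$$x^\top\mathcal U^k=x^\top\dot B_{t,1}G_t^kB_{t,2}^\top,\qquad \mathcal U^ky=B_{u,1}G_u^k\dot B_{u,2}^\top y. \tag{13}$$
For $k\le q$, we deduce that
$$\lambda_t\,x^\top\mathcal U^ky=x^\top\mathcal U^{k+q}y=\lambda_u\,x^\top\mathcal U^ky.$$
So $x^\top\mathcal U^ky=0$ when $t\ne u$. When $t=u$, the same follows directly from (13). The spaces $V_{u,2}^\perp$ span $D_2^\perp$, and therefore
$$x^\top\dot B_{t,1}\,G_t^kz=0\qquad\text{for all }k\le q\text{ and }z\in B_{t,2}^\top D_2^\perp .$$

The last space has dimension $K_{t,2}-d_2$. By (11) and genericity, the vectors $G_t^kz$ span $\mathbb C^{K_{t,1}}$. Thus $x^\top\dot B_{t,1}=0$ for all $x\in V_{t,1}^\perp$, which means that $V_{t,1}$ does not move. By symmetry, neither does $V_{t,2}$. The tangent vector is then determined by $\mathcal U$, whose slices lie in $\bigcap_tE_t=D_1\otimes D_2$. Hence $\dim\ker df\le2qd_1d_2$.

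*Step 2: finitely many candidates.* By F2, the fiber of $f$ through a generic point has dimension at most $2qd_1d_2$. Suppose that a tuple $(\tilde V_{t,i})$ occurs in this fiber. We can add to all the $\tilde\Psi_t$ any common tensor with slices in $\bigcap_t\tilde E_t$. Since the $d_i$ are minimal, the tuple occurs along an affine space of dimension at least $2qd_1d_2$. The constructible set of tuples that occur therefore has dimension zero, and so it is finite.

This finiteness is invariant under $GL_{M_1}\times GL_{M_2}$. For $T=2$, the tuples with $V_{1,i}+V_{2,i}=\mathbb C^{M_i}$ form a single dense orbit of this group. So the conclusion holds for each such tuple and generic slices.

*Step 3: the last slice.* Fix the true subspaces and the first $2q$ slices. For $t\neq u$, the last slice of $\Psi_t-\Psi_u$ is generic in $E_t+E_u$, and it must lie in $\tilde E_t+\tilde E_u$. This eliminates each of the finitely many candidates for which $E_t+E_u\not\subseteq\tilde E_t+\tilde E_u$. Moreover,
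$$\dim(E_t+E_u)=K_{t,1}K_{t,2}+K_{u,1}K_{u,2}-\prod_{i=1}^2\dim(V_{t,i}\cap V_{u,i})$$
is as large as possible for the true subspaces. Every remaining candidate therefore satisfies $\tilde E_t+\tilde E_u=E_t+E_u$.

*Step 4: reading off the subspaces.* The column and row spans of this common space give $S_i:=V_{t,i}+V_{u,i}=\tilde V_{t,i}+\tilde V_{u,i}$. Let $C_{t,i}$ and $C_{u,i}$ be the annihilators of $V_{t,i}$ and $V_{u,i}$ in the dual of $S_i$. They are nonzero, because neither subspace contains the other, and they intersect trivially. The annihilator of $E_t+E_u$ in the dual of $S_1\otimes S_2$ is
$$(C_{t,1}\otimes C_{u,2})\oplus(C_{u,1}\otimes C_{t,2}).$$
An element with two nonzero components has rank at least two. So the matrices of rank at most one in this space form two irreducible components, whose spans are the two summands. The same description holds for the candidate. The two pairs of summands thus agree up to order, which gives (12). ∎

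*Proof of Theorem 3.* Let $\tilde{\mathcal X}\in\mathfrak F$ and $\tilde\Psi_t=\mathcal Y_t-\tilde{\mathcal X}$. For $i=1,2$, choose spaces $\tilde V_{t,i}$ of dimension $K_{t,i}$ that contain the mode-$i$ fibers of $\tilde\Psi_t$. Fix $Q\in\mathbb R^{(2q+1)\times L_m}$, depending only on the spectral factors, such that every $QB_{t,3}$ has full row rank. Then $\Psi_t\times_3Q$ has $2q+1$ generic slices in $E_t$. In case a), Lemma 2 gives (12).

In case b), fix $t\ne u$ and put $S_i=V_{t,i}+V_{u,i}$. By (11), both summands are proper subspaces of $S_i$. Let $\pi_i$ be any projections onto $S_i$. Applying $\pi_1,\pi_2,Q$ to the equation $\tilde\Psi_t-\tilde\Psi_u=\Psi_t-\Psi_u$ yields a right side that does not depend on the $\pi_i$. Enlarge the projected candidate subspaces to the prescribed dimensions if necessary. Lemma 2, applied to two dates inside $S_1\otimes S_2$, shows that
$$\pi_i\tilde V_{t,i}\subseteq V_{t,i}\cup V_{u,i}$$
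for all choices of the projections. A vector outside $S_i$ can be sent to any vector of $S_i$ by a suitable projection. Hence $\tilde V_{t,i}\subseteq S_i$, and Lemma 2 again gives (12).

Now take three distinct dates $t,u,w$. In both cases $V_{u,i}\neq V_{w,i}$. Applying (12) to $(t,u)$ and to $(t,w)$ forces $\tilde V_{t,i}=V_{t,i}$ for $i=1,2$. So the tensor $\mathcal U=\mathcal X-\tilde{\mathcal X}=\tilde\Psi_t-\Psi_t$ has slices in $\bigcap_tE_t=D_1\otimes D_2$.

It remains to show that the mode-3 fibers of $\mathcal U$ lie in each $V_{t,3}$. This is clear if $K_{t,3}=L_m$. Otherwise, reduce all slices modulo $D_1\otimes D_2$. Then $\Psi_t$ and $\tilde\Psi_t$ have the same image, which is generic in $\big(E_t/(D_1\otimes D_2)\big)\otimes V_{t,3}$. Since $K_{t,3}\le K_{t,1}K_{t,2}-d_1d_2$, its mode-3 fibers span $V_{t,3}$. The mode-3 space of $\tilde\Psi_t$ therefore contains $V_{t,3}$, and it equals $V_{t,3}$ by the rank bound. Thus $\mathcal U\in D_1\otimes D_2\otimes D_3$. Proposition 1b) gives the reverse inclusion. ∎

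**Corollary 1.** *Consider model (3) with $T\ge3$ and a separable $\mathscr P$.*

*a) Under the assumptions of Theorem 3a), $\mathcal X$ is identifiable if and only if either $d_1d_2d_3=0$, or both $d_1\le N_1$ and $d_2\le N_2$.*

*b) Let $M_1=M_2=M$, $N_1=N_2=N\le M/2$ and $L_m\ge7$. Let all events have generic factors and generic cores of size $K\times K\times L_m$. Then, for every scene, $\mathcal X$ is identifiable if and only if*
$$K\le M-\frac{M-N}{T}. \tag{14}$$
*If $K\le M-M/T$, then $L_m\ge3$ is enough for identifiability.*

*Proof.* a) A common invertible matrix applied to the mode-$i$ factors can move $D_i$ to any subspace of the same dimension. For generic factors, $P_i$ thus has rank $\min(N_i,d_i)$ on $D_i$. The rank of $\mathscr P$ on $D_1\otimes D_2\otimes D_3$ is then $\min(N_1,d_1)\min(N_2,d_2)\,d_3$, and Theorem 3 applies.

b) Put $a=M-K$ and $d=d_1=d_2=\max\{0,M-Ta\}$. Condition (14) says that $d\le N$, which is necessary by Proposition 1b). If $d=0$, then (11) holds with $q=1$. If $0<d\le N\le M/2$, then $d\le Ta$ and $K-d=(T-1)a$. Hence $K\le(2T-1)a\le3(K-d)$, and (11) holds with $q=3$. Part a) completes the proof. ∎

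The number of bands in Corollary 1b) does not depend on $T$ or $M$. Having several bands is essential. With a single band, comparing the numbers of unknowns and observations gives the necessary condition $T(M-K)^2\ge M^2-N^2$. The gap $M-K$ could then shrink no faster than $1/\sqrt T$, compared with $1/T$ in (14).

## VI. Computational complexity

Let $M=\max(M_1,M_2)$. The singular value decompositions in Algorithm 1 cost $\mathcal O(T^2M^3L_m)$ operations. Step 3 is a linear least squares problem in $M_1M_2L_m$ unknowns. Applying $\mathscr L$ costs $\mathcal O(TM^3L_m)$ operations plus one evaluation of $\mathscr P$.

Theorem 3 does not provide an efficient algorithm. For a separable degradation, however, linear algebra comes close to (14). The method below locates the subspaces shared by all bands of a change before solving for its values. This idea is borrowed from the decoding of interleaved codes [16].

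**Proposition 2.** *In the setting of Corollary 1b), put $a=M-K$ and $n=Ta-(M-N)$. Suppose that*
$$K\ge M/2,\qquad L_m\ge T\lceil K/N\rceil,\qquad L_m\min(a,n)\ge K.$$
*Then $\mathcal X$ can be computed by solving linear systems of polynomial size.*

*Proof.* Solve for the vectors $x_1,\dots,x_T,z$ in
$$\sum_tx_t=P_1^\top z,\qquad \sum_tx_t^\top\mathcal Y_t^kP_2^\top=z^\top\mathcal H^k\quad\text{for all }k.$$
Given the first equation, the others say that $\sum_tx_t^\top\Psi_t^kP_2^\top=0$. For generic cores, this forces $B_{t,1}^\top x_t=0$ for all $t$. To see this, note that $P_2B_{t,2}$ has rank $N$, give each date its own $\lceil K/N\rceil$ bands, and apply F1.

The $x_u$-components of the solutions therefore form the space
$$C_u=V_{u,1}^\perp\cap\Big(\operatorname{range}P_1^\top+\sum_{t\ne u}V_{t,1}^\perp\Big).$$
It depends only on the factors, and its dimension is at least $a+\min\{M,N+(T-1)a\}-M=\min(a,n)$.

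Fix $t\ne u$. For $x\in C_u$, we know the vectors $(\mathcal Y_t^k-\mathcal Y_u^k)^\top x=(\Psi_t^k)^\top x$. Since $2a\le M$, the matrix $B_{t,1}^\top$ is injective on $C_u$. As $L_m\dim C_u\ge K$, these vectors span $V_{t,2}$ for generic cores. Exchanging the spatial modes gives $V_{t,1}$.

Finally, solve the linear conditions $\mathcal Y_t^k-\tilde{\mathcal X}^k\in V_{t,1}\otimes V_{t,2}$ and $\mathscr P(\tilde{\mathcal X})=\mathcal H$. Since $n>0$, we have $d_i\le N$, so $\mathcal X$ is the only solution. ∎

Table I evaluates our bounds for dimensions used in the experiments of [1]. For these dimensions, the stronger spatial bound of [1] allows rank 40 for the change, and restricts the scene to rank 40 as well. That result uses a single MSI.

**Table I.** Largest spatial rank $K$ of the changes covered by each result, for an arbitrary scene in the setting of Corollary 1b), with $M=80$, $N=40$ and $L_m=10$.

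| Number of MSIs | Theorem 1 | Proposition 2 | Exact threshold (14) |
|---|---|---|---|
| 3 | 53 | 64 | 66 |
| 4 | 60 | 68 | 70 |
| 5 | 64 | 70 | 72 |

## VII. Conclusions

We showed that Tucker inter-image variability with generic cores and enough spectral components can be removed from any scene when several MSIs are available. Under conditions (4) and (5), one linear least squares problem does so without knowledge of the events, their ranks or their timing. For one change per date and under the assumptions of Theorem 3, we found all noiseless solutions. This gave a necessary and sufficient condition for any spatial degradation, and the threshold (14). Passing from the recovered MSI to the full HRI still needs a condition such as the one in (2), as it does without variability.

Three questions remain open here. We do not know an efficient algorithm that reaches (14) exactly. Our guarantees of exact recovery do not cover cores with only one or two spectral slices. We have no lower bound on $\sigma$ that is uniform in the image size, and we have not evaluated Algorithm 1 on real data.

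## References

[1] R. A. Borsoi, C. Prévost, K. Usevich, D. Brie, J. C. M. Bermudez, and C. Richard, "Coupled tensor decomposition for hyperspectral and multispectral image fusion with inter-image variability," arXiv:2006.16968, 2020.

[2] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[3] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms—Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[5] C. Prévost, R. A. Borsoi, K. Usevich, D. Brie, J. C. M. Bermudez, and C. Richard, "Hyperspectral super-resolution accounting for spectral variability: Coupled tensor LL1-based recovery and blind unmixing of the unknown super-resolution image," *SIAM J. Imaging Sci.*, vol. 15, 2022.

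[6] R. A. Borsoi, K. Usevich, D. Brie, and T. Adali, "Personalized coupled tensor decomposition for multimodal data fusion: Uniqueness and algorithms," arXiv:2412.01102, 2024.

[7] "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489, 2025.

[8] J. Song, S. Shrestha, and X. Fu, "Unregistered spectral image fusion: Unmixing, adversarial learning, and recoverability," arXiv:2603.21510, 2026.

[9] Q. Feng, M. Jiang, J. Hannig, and J. S. Marron, "Angle-based joint and individual variation explained," *J. Multivariate Anal.*, vol. 166, 2018.

[10] J. Hu, N. Shi, R. Al Kontar, and H. Yan, "Personalized Tucker decomposition: Modeling commonality and peculiarity on tensor data," arXiv:2309.03439, 2023.

[11] E. Horwitz, J. Kahana, and Y. Hoshen, "Recovering the pre-fine-tuning weights of generative models," arXiv:2402.10208, 2024.

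[12] I. Domanov and L. De Lathauwer, "From computation to comparison of tensor decompositions," *SIAM J. Matrix Anal. Appl.*, vol. 42, 2021.

[13] I. Domanov, N. Vervliet, E. Evert, and L. De Lathauwer, "Decomposition of a tensor into multilinear rank-$(M_r,N_r,\cdot)$ terms," *SIAM J. Matrix Anal. Appl.*, vol. 45, 2024.

[14] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

[15] R. Aharoni and E. Berger, "The intersection of a matroid and a simplicial complex," *Trans. Amer. Math. Soc.*, vol. 358, pp. 4895–4917, 2006.

[16] J. J. Metzner and E. J. Kapturowski, "A general decoding technique applicable to replicated file disagreement location and concatenated code decoding," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[17] I. R. Shafarevich, *Basic Algebraic Geometry 1*, 3rd ed. Springer, 2013.
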